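# When Can the Best Estimator of Vertex Degrees Be Learned from a Sampled Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of an unknown graph on $N$ vertices is retained with probability $p$, and the true degrees of the retained vertices are estimated from the induced subgraph. Both $N$ and $p$ are known, and $p$ is fixed. We show that any $M\ge2$ estimators can be combined into one whose quadratic risk, on every graph, exceeds the best of theirs by at most $C_p(\log M)(\lambda^2/|E|)^{1/8}$ times the risk of the scale-up estimator. Here $\lambda$ is the largest adjacency eigenvalue. For two estimators, the condition $\lambda^2=o(|E|)$ is necessary and sufficient for a negligible excess over all subgraphs of a given graph. The combination solves a convex program of exponential size. We also give a polynomial-time combination. When the sample size is spread over a range of order $N$, its excess risk is at most of the order of the sum of the $\lceil\log M\rceil$ largest squared eigenvalues, and every graph has subgraphs on which this order is needed. Finally, on graphs of maximum degree $\Delta$, the Bayes estimator that knows the degree distribution can be matched uniformly to within $o(N\Delta)$ if and only if $\Delta=o(N^{2/3})$.

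## 1 Introduction

Large networks are often seen only through a sample. Most statistical work on such data concerns global summaries, such as the degree distribution [7, 20] or motif counts [13]. Ganguly and Kolaczyk [8] studied the estimation of the individual degrees of sampled vertices, and proposed several alternatives to the usual scale-up estimator. Their guarantees hold under conditions on the unknown graph, and the best method changed from one experiment to the next. They left open the analysis of random graph models beyond Erdős–Rényi and of empirical Bayes with an unknown degree distribution. Arnold, Mondragón and Clegg [1] later proposed data-driven priors for edge sampling and assessed them numerically.

Behind these problems lies one question: can the sample itself tell us how to estimate the degrees? There is only one sample, no true degree is available for validation, and errors are correlated through common neighbors. We answer the question for fixed, arbitrary graphs.

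1. Any list of estimators can be matched, at the same sampling rate, up to a vanishing fraction of the scale-up risk whenever $\lambda^2=o(|E|)$ (Theorem 3.1). The condition is necessary if the guarantee is to hold on all subgraphs of a graph (Corollary 3.3).
2. If the sample size is spread over a range of order $N$, the cost of matching $2^k$ estimators is of the order of the sum of the $k$ largest squared eigenvalues. The lower bound holds within the subgraphs of every graph (Theorems 3.2 and 3.4).
3. Among graphs with a given bound on the degrees, empirical Bayes estimation has its threshold at maximum degree $N^{2/3}$ (Theorem 3.5).

The closest earlier work is on aggregation and on empirical Bayes. Leung and Barron [14] and Bellec [3] aggregate without sample splitting, for projection or affine estimators under independent Gaussian or sub-Gaussian noise. Hold-out and progressive mixture methods [2] allow general candidates, but fix them before seeing the data used to combine them. Zhang and Lee [19] develop cross-validation and ensembles for survey designs. Empirical Bayes regret is well understood for independent Poisson counts [4, 18]. Han and Zhang [11] treat correlated Gaussian errors with i.i.d. means, and identify an effective sample size determined by the top eigenvalue of the correlation matrix. Their benchmark is the coordinatewise Bayes rule. In the first two results above, the benchmark estimators may be arbitrary functions of the entire sampled graph.

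Throughout, the observed edges are error-free and the population size is known. Constants depend on $p$, and we make no claim of uniformity as $p\to0$.

## 2 Degree Estimation Methods

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,N\}$, with adjacency matrix $A$ and degrees $d_i$. Under *induced subgraph sampling*, the set $S$ contains each vertex independently with probability $p\in(0,1)$. We observe the labelled graph $G^*=G[S]$, whose degrees are $d_i^*$. An estimator $\delta$ is any function of $G^*$, and its risk is
$$\mathcal R(\delta,G)=\mathbb E\sum_{i\in S}(\delta_i-d_i)^2 .$$
Randomized estimators may be averaged without increasing the risk. The scale-up, or method of moments, estimator $\hat d_i^{\rm MME}=d_i^*/p$ has risk $2(1-p)|E|$.

For a matrix $B$, let $\|B\|$ be its operator norm and $\Lambda_k(B)$ the sum of its $k$ largest squared singular values, padded with zeros. Write $\lambda=\|A\|$ and $\Lambda_k(G)=\Lambda_k(A)$, so that $\Lambda_1=\lambda^2$ and $\Lambda_N=2|E|$.

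It is shown in [8] that covariances of sampled degrees are proportional to the entries of $A^2$. We need a nonlinear counterpart, which rests on the maximal correlation argument of [6].

**Lemma 2.1.** *Let $B$ be a 0–1 matrix with row sums $D_i$. Retain its columns independently with a common probability, and let $X_i$ be the retained row sums. If $\operatorname{Var}g_i(X_i)\le D_i^2$ for all $i$, then*
$$\operatorname{Var}\sum_i g_i(X_i)\le\|B\|^2\sum_iD_i .$$

### 2.1 Minimax Combination

Put $\rho(G)=\lambda^{1/4}|E|^{7/8}$. Given two estimators $\delta,\delta'$, consider the convex constraints
$$\mathcal R(\hat d,G)\le\min\{\mathcal R(\delta,G),\mathcal R(\delta',G)\}+C\rho(G)\quad\text{for all graphs }G\text{ on }V. \tag{1}$$
Their *minimax combination* is a solution $\hat d$ for the smallest feasible $C\ge0$.

To combine $\delta_1,\dots,\delta_M$, place $\delta_m$ at a leaf of depth at most $1+2\log_2m$ in a binary tree, which is possible by Kraft's inequality. Combine siblings up to the root, and call the result $\hat d^{\rm mm}$.

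### 2.2 Sequential Combination

Here we allow any *exchangeable design*: a size $n$ is drawn from a known law, and $S$ is a uniform subset of that size. Assume, for some $\alpha\in(0,1]$, that
$$\mathbb P(n<\alpha N)\le\frac1{\alpha N},\qquad\text{and put}\quad h=N\max_t\mathbb P(n=t). \tag{2}$$
Induced subgraph sampling has $\alpha=p/4$ and $h=O(\sqrt N)$. If the sampling rate is first drawn uniformly from $[p/2,p]$, then $\alpha=p/8$ and $h\le2/p$.

Let $n_0=\lfloor\alpha N/4\rfloor$, $a=n_0/N$ and $r=\lceil h\log M\rceil$. If $\alpha N<8$, $n<4n_0$ or $n=N$, report $d^*$. Otherwise order the sample at random as $v_1,\dots,v_n$. Let $S_t=\{v_1,\dots,v_t\}$, and let $R,T_1,T_2,T_3$ be the first four blocks of $n_0$ vertices.

Write $b_j=(A_{ij})_{i\in R}$. At time $t$, the numbers of unseen neighbors of the vertices in $R$ form the vector $y_t=\sum_{j\notin S_t}b_j$. The next vertex supplies an unbiased observation of it, namely $x_t=(N-t)b_{v_{t+1}}$. We use scale-up in the leading spectral directions, and use the $x_t$ to weight the candidates in the other directions.

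1. Set $\gamma=2(1+\Lambda_r(A_{R,T_1}))/(ar)$. Let $P$ project onto the left singular vectors of $A_{R,T_2}$ whose squared singular values exceed $\gamma$, and let $Q=I-P$.
2. Set $\tilde y=\frac{N-3n_0}{n_0}\sum_{j\in T_3}b_j-\sum_{j\in S\setminus S_{3n_0}}b_j$.
3. For $4n_0\le t\le n$, apply $\delta_m$ to $G[S_t]$, subtract the degrees in $G[S_t]$, restrict to $R$, and apply $Q$. Project the result onto the centered ball of radius $\varrho=(10N\gamma/a)^{1/2}$ to obtain $g_{m,t}$.
4. Start from uniform weights. Put $\hat g_t=\sum_mw_{m,t}g_{m,t}$ and $u_{m,t}=g_{m,t}-\hat g_t$. With $\psi$ denoting truncation to $[-1,1]$, update for $t<n$ by $w_{m,t+1}\propto w_{m,t}\exp\psi(\theta_t\ell_{m,t})$, where
$$\ell_{m,t}=2\langle x_t-\hat g_t,u_{m,t}\rangle-\tfrac12\|u_{m,t}\|^2,\qquad \theta_t=\frac{t\,\mathbb P(n=t)}h\,\theta,\qquad\theta=\frac a{780N\gamma}.$$
5. Estimate the degrees on $R$ by $d_R^*+P\tilde y+\hat g_n$.

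The estimate $\hat d_i^{\rm seq}$ comes from running these steps with the random order conditioned on $i\in R$. This takes polynomial time and polynomially many calls to the candidates. Step 4 adapts sequential exponential weighting [2], with a truncation in the spirit of Catoni [5].

### 2.3 Empirical Bayes Estimation

Let $\hat d^B$ be the Bayes estimator of [8] whose prior is the true degree distribution of $G$. It has the smallest risk among rules that apply one fixed function to each $d_i^*$.

To imitate it, suppose that all degrees are at most a known $\Delta$, with $1\le\Delta\le N^{2/3}$. Put
$$\eta=(\Delta^{3/2}/N)^{1/12},\qquad x_0=\lfloor\eta\Delta\rfloor,\qquad w=\lceil\eta^3\sqrt\Delta\rceil .$$
Divide the integers from $x_0$ onward into bins of $w$ consecutive values. Let $n_I$ count the sampled vertices with $d_i^*$ in bin $I$, and let $F_I$ be the sum of their sampled degrees. For $d_i^*\in I$, set
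$$\hat d_i^{EB}=\frac{d_i^*}p+\left[\frac{1-p}{pw}\cdot\frac{F_{I+w}-F_I}{n_I}\right],$$
where the bracket denotes truncation at $\pm\sqrt{\Delta/\eta}$. For $d_i^*<x_0$, use $d_i^*/p$. This is a binned binomial form of Robbins' estimator [17]; see [4] for smoothed Poisson versions.

## 3 Risk Analysis

We now state and interpret the risk bounds. All proofs are in the supplementary material.

### 3.1 Risk of the Minimax Combination

**Theorem 3.1.** *Under induced subgraph sampling there is a constant $C_p$, depending only on $p$, with the following property. For all estimators $\delta_1,\dots,\delta_M$, every graph $G$ on $V$ and every $m\le M$,*
$$\mathcal R(\hat d^{\rm mm},G)\le\mathcal R(\delta_m,G)+C_p\log(2m)\,\lambda^{1/4}|E|^{7/8}.$$

Relative to the scale-up risk, the remainder has order $\log(2m)(\lambda^2/|E|)^{1/8}$. Given a countable list of procedures, combine the first $N$ of them at population size $N$. The resulting procedure is as good as each one on the list, up to $o(|E|)$, along every sequence of graphs with $\lambda^2=o(|E|)$.

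The row sums of $A^2$ give $\lambda^2\le\max_i\sum_jA_{ij}d_j$. The condition therefore holds whenever no single neighborhood meets a nonvanishing fraction of all edges. It permits hubs and clustering. The next result shows that it cannot be removed.

**Theorem 3.2.** *Take an exchangeable design, and put $\chi=\mathbb P(1\in S,\,2\notin S)$. For every graph $G$ and every $k\ge1$, there are $2^k$ estimators $\delta_m$ with the following property. For every estimator $\hat d$, some subgraph $G'\subseteq G$ on $V$ with $\Lambda_k(G')\le\Lambda_k(G)$ satisfies*
$$\mathcal R(\hat d,G')\ge\min_m\mathcal R(\delta_m,G')+\frac{\chi^2}{12800}\Lambda_k(G).$$

**Corollary 3.3.** *Consider induced subgraph sampling with $p$ fixed. Let $G_N$ be any sequence of graphs, where $G_N$ has $N$ vertices and at least one edge. The following are equivalent.*

*(i) $\lambda(G_N)^2=o(|E(G_N)|)$.*

*(ii) For any two sequences of estimators $\delta_N,\delta_N'$, there are estimators $\hat d_N$ such that, uniformly over subgraphs $G\subseteq G_N$,*
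$$\mathcal R(\hat d_N,G)\le\min\{\mathcal R(\delta_N,G),\mathcal R(\delta_N',G)\}+o\big(\mathcal R(\hat d^{\rm MME},G_N)\big).$$

Indeed, Theorem 3.1 gives (i)⇒(ii), because $\lambda$ and $|E|$ do not increase on passing to a subgraph. Theorem 3.2 with $k=1$ gives the converse.

#### 3.1.1 Illustration: Random Graph Models

Take countably many random graph models, and let $\delta_m$ be the posterior mean of the degrees given all of $G^*$ under model $m$. By Hölder's inequality, the average risk of $\hat d^{\rm mm}$ under that model exceeds the Bayes risk by at most
$$C_p\log(2m)(\mathbb E\lambda^2)^{1/8}(\mathbb E|E|)^{7/8}.$$
One estimator is therefore Bayes up to $o(\mathbb E|E|)$ under every listed model with $\mathbb E\lambda^2=o(\mathbb E|E|)$. Edges need not be independent. For Erdős–Rényi graphs with edge probability $p_e$, we have $\mathbb E\lambda^2=O((Np_e+\log N)^2)$, so the condition holds when $1/N\le p_e\to0$.

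### 3.2 Risk of the Sequential Combination

**Theorem 3.4.** *Take an exchangeable design satisfying (2) and any $M\ge2$ estimators, and let $r=\lceil h\log M\rceil$. For every graph $G$,*
$$\mathcal R(\hat d^{\rm seq},G)\le\min_m\mathcal R(\delta_m,G)+C_\alpha\big(1+\Lambda_r(G)\big).$$

Suppose that $h$ is bounded and $\alpha,\chi$ are bounded below, as when the sampling rate is uniform on $[p/2,p]$. For $M=2^k$ we have $\Lambda_r\le\lceil h\rceil\Lambda_k$, so Theorems 3.2 and 3.4 match. For every graph $G$ with an edge, the worst-case cost of combining $2^k$ estimators on the class $\{G'\subseteq G:\Lambda_k(G')\le\Lambda_k(G)\}$ has exact order $\Lambda_k(G)$. The procedure needs no knowledge of the spectrum.

At a fixed rate $p$, Theorem 3.4 combines two estimators at a cost of order $\Lambda_{\lceil\sqrt N\rceil}$. On a union of $N^{1/3}$ equal cliques, this is as large as the scale-up risk, whereas Theorem 3.1 gives a relative excess of $O(N^{-1/24})$. Theorem 3.1 thus needs a different argument.

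### 3.3 Risk of the Empirical Bayes Estimate

**Theorem 3.5.** *Consider induced subgraph sampling, and let $\mathcal G_\Delta$ be the graphs on $V$ with maximum degree at most $\Delta$. There are positive constants $C_p,c_p,\Delta_p$ such that the following hold.*

*(a) If $1\le\Delta\le N^{2/3}$, then for all $G\in\mathcal G_\Delta$,*
$$\mathcal R(\hat d^{EB},G)\le\mathcal R(\hat d^B,G)+C_pN\Delta\,(\Delta^{3/2}/N)^{1/12}.$$

*(b) If $\Delta_p\le\Delta\le N$, then every estimator $\hat d$ satisfies, for some $G\in\mathcal G_\Delta$,*
$$\mathcal R(\hat d,G)\ge\mathcal R(\hat d^B,G)+c_pN\Delta\min\{1,\Delta^{3/2}/N\}.$$

The largest scale-up risk on $\mathcal G_\Delta$ has order $N\Delta$. On that scale, the cost of not knowing the degree distribution is uniformly negligible exactly when $\Delta=o(N^{2/3})$. The exponent has a simple explanation. There are about $\sqrt\Delta$ distinguishable degree levels, and a clustered graph may supply only $N/\Delta$ independent observations.

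## 4 Discussion & Future Research

At a fixed sampling rate, the ratio $\lambda^2/|E|$ determines whether arbitrary degree estimators can be combined at negligible cost. Several questions remain. We have not found the exact order of that cost at fixed $p$, and we do not claim that the exponents $1/8$ and $1/12$ are optimal. We also do not know whether a polynomial-time procedure attains the guarantee of Theorem 3.1. Finally, our proofs use independent or exchangeable vertex selection, so random walk designs require further work.

# Supplementary Material: Proofs

Symbols introduced in a proof are local to it. The sign $\lesssim$ hides constants depending only on $p$, or only on $\alpha$ in A.4. For $X\sim\mathrm{Bin}(D,p)$ we use the standard bounds
$$\mathbb E|X-pD|^l\lesssim D^{l/2}\quad(1\le l\le6),\qquad \mathbb E(X+1)^{-1}\lesssim(D+1)^{-1}.$$

## A.1 Proof of Lemma 2.1

Discard zero rows and put $D_{ii'}=(BB^T)_{ii'}$. Expand $g_i(X_i)$ in products of centered inclusion indicators. By symmetry, its component of degree $l$ is a multiple of the $l$th elementary symmetric polynomial in the $D_i$ indicators of row $i$. Components of different degrees are orthogonal. For $1\le l\le\min(D_i,D_{i'})$, the polynomials of rows $i$ and $i'$ have correlation
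$$\binom{D_{ii'}}l\Big/\sqrt{\binom{D_i}l\binom{D_{i'}}l}\le\frac{D_{ii'}}{\sqrt{D_iD_{i'}}}.$$
By Cauchy–Schwarz, $|\operatorname{Cov}(g_i(X_i),g_{i'}(X_{i'}))|\le D_{ii'}\sqrt{D_iD_{i'}}$. The sum of these bounds is the quadratic form of $BB^T$ at the vector $(\sqrt{D_i})_i$. ∎

## A.2 Proof of Theorem 3.1

It suffices to show that (1) is feasible with $C$ depending only on $p$, since the remainders add along the path from a leaf to the root.

**Step 1: one bit of side information.** Let $Y=Y(G)\in\{0,1\}$ indicate which of $\delta,\delta'$ has the smaller risk at $G$. Estimators with values in $[0,N]$ form a compact convex set, on which the risk is convex. By the minimax theorem, (1) is feasible if, for every prior on $G$, the Bayes risk is at most the prior mean of the right side of (1).

The prior mean of the minimum in (1) is at least the Bayes risk when $Y$ is also observed. By Pythagoras, it is enough to prove, for every prior, that
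$$\mathbb E\sum_{i\in S}\big(\mathbb E[d_i\mid G^*,Y]-\mathbb E[d_i\mid G^*]\big)^2\lesssim\mathbb E\rho(G). \tag{3}$$

**Step 2: splitting the sample.** Give each sampled vertex one of three colors, independently and uniformly. Let $R,T$ be the first two color classes, and let $\mathcal D$ be the colored sample. The colors do not change the posterior means in (3), so its left side is three times the corresponding sum over $R$.

For $j\notin R$ put $b_j=(A_{ij})_{i\in R}$, and define
$$s=\max(1,\|A_{R,T}\|^2),\qquad H=\{j\notin R:\|b_j\|^2>s\},\qquad J=V\setminus(R\cup T\cup H).$$
The set $U=S\cap J$ is determined by $\mathcal D$. Given $G,R,T$ and $S\cap H$, it contains each element of $J$ independently with probability $p'=p/(3-2p)$.

Put $\kappa=p'/(1-p')$ and $B=A_{R,J}$. For $i\in R$, let
$$D_i=\sum_{j\in J}A_{ij},\qquad X_i=\sum_{j\in U}A_{ij},\qquad z_i=\kappa(D_i-X_i)-X_i=(1+\kappa)(p'D_i-X_i).$$
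Then $d_R=d_R^*+(z+X)/\kappa+\sum_{j\in H\setminus S}b_j$.

The last sum has squared norm at most $\lambda^2|H|$. If $V\setminus R$ is ordered by decreasing $\|b_j\|$, all of $H$ precedes the first element of $T$. Hence $\mathbb E[\,|H|\mid G,R]\lesssim1$. The map $Z\mapsto\mathbb E[Z\mid\mathcal D,Y]-\mathbb E[Z\mid\mathcal D]$ is an $L^2$ contraction that annihilates functions of $\mathcal D$, and $\lambda^2\lesssim\rho(G)$. It therefore remains to show that
$$\mathbb E\Gamma\lesssim\mathbb E\rho(G),\qquad\text{where }\Gamma=\mathbb E\Big[\big\|\mathbb E[z\mid\mathcal D,Y]-\mathbb E[z\mid\mathcal D]\big\|^2\,\Big|\,\mathcal D\Big]. \tag{4}$$

In Steps 3–5, all expectations are conditional on $(R,T,G[R\cup T])$, which is part of $\mathcal D$. With this convention put
$$L=\mathbb E\|B\|^2,\qquad\tau=\mathbb E\sum_iD_i,\qquad\beta=\sqrt{L\tau}\le\tau .$$

**Step 3: deletion identities.** For a random variable $Z$ and $j\in U$, let $Z^{-j}$ be its value when $j$ is removed from the sample, and let $\partial_jZ=Z-Z^{-j}$. If $Z$ is a function of $\mathcal D$, so is $Z^{-j}$. Write $\sum_{j\sim i}$ for the sum over the $X_i$ neighbors of $i$ in $U$.

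Adding an element to $U$ multiplies its probability by $\kappa$, and $\kappa(D_i-X_i)=z_i+X_i$. Thus, for any function $\phi$, which may depend on $D_i$,
$$\mathbb E\Big[\phi(X_i)\sum_{j\sim i}Z^{-j}\Big]=\mathbb E\big[(z_i+X_i)\phi(X_i+1)Z\big]. \tag{5}$$
This is the Bernoulli form of the Robbins and Mecke identities. We use it much as Gaussian integration by parts is used to relate information to estimation error [10].

Put $\mathcal T_i\phi=(z_i+X_i)\phi(X_i+1)-X_i\phi(X_i)$. By (5) with $Z=1$, which also holds given $G$, this has mean zero given $G$. We use two choices of $\phi$:

- For $\phi(x)=\sqrt x$, we have $|\mathcal T_i\phi|\le|z_i|\sqrt{X_i+1}+\sqrt{X_i}$.
- For $\phi(X_i)=z_i$, we have $\mathcal T_i\phi=z_i^2-(1+\kappa)(z_i+X_i)$.

In both cases the second moment given $G$ is $\lesssim D_i^2$. The variable $\xi_i=z_i^2-(1+\kappa)X_i$ likewise has mean zero and second moment $\lesssim D_i^2$. Lemma 2.1 and Cauchy–Schwarz give
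$$\mathbb E\Big|\sum_i\mathcal T_i\phi\Big|\lesssim\beta,\qquad\mathbb E\Big|\sum_i\xi_i\Big|\lesssim\beta. \tag{6}$$

Now define
$$w=\mathbb E[Y\mid\mathcal D],\qquad\mu=\mathbb E[z\mid\mathcal D],\qquad c=\mathbb E[(Y-w)z\mid\mathcal D].$$
Applying (5) to $Z=(Y-w)^2\in[0,1]$ gives
$$\mathbb E\Big[\phi(X_i)\sum_{j\sim i}\big(2(Y-w)\partial_jw+(\partial_jw)^2\big)\Big]=\mathbb E\big[(Y-w)^2\,\mathcal T_i\phi\big].$$
Sum over $i$, condition on $\mathcal D$ on the left, and use (6). The two choices of $\phi$ yield
$$\mathbb E\sum_i\sum_{j\sim i}\sqrt{X_i}\,(\partial_jw)^2\lesssim\beta, \tag{7}$$
$$\mathbb E\sum_i\sum_{j\sim i}\big(2c_i\partial_jw+\mu_i(\partial_jw)^2\big)\lesssim\beta. \tag{8}$$

Next apply (5) with $\phi=1$ and $Z=(Y-w)c_i$. Conditioning both sides on $\mathcal D$ gives
$$\mathbb E\sum_{j\sim i}c_i^{-j}\,\partial_jw=\mathbb Ec_i^2 .$$
Together with (8), this shows that
$$\mathbb E\|c\|^2\lesssim\beta+\mathbb E\sum_i\sum_{j\sim i}|\partial_jw|\,\big(|\partial_jc_i|+|\mu_i\partial_jw|\big). \tag{9}$$

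**Step 4: stability of posterior means.** For an array $Z_{ij}$, define the seminorm
$$[Z_{ij}]^2=\mathbb E\sum_i\sum_{j\sim i}X_i^{-1/2}Z_{ij}^2 .$$
Fix $y\in\{0,1\}$ and let $\zeta_i=z_i\mathbf 1\{Y=y\}$. Let $\hat\zeta_i=\mathbb E[\zeta_i\mid\mathcal F]$, where $\mathcal F$ is either $\mathcal D$ or $(\mathcal D,Y)$. We claim that
$$[\partial_j\hat\zeta_i]^2\lesssim\tau. \tag{10}$$

Put $e_i=\zeta_i-\hat\zeta_i$ and $b=(1+\kappa)\mathbf 1\{Y=y\}$. For $j\sim i$ we have $\zeta_i=\zeta_i^{-j}-b$. Since $\hat\zeta_i^{-j}$ is $\mathcal F$-measurable, orthogonality gives
$$(\partial_j\hat\zeta_i)^2=\mathbb E\big[(e_i^{-j}-b)^2-e_i^2\mid\mathcal F\big].$$
By (5) with $\phi(x)=x^{-1/2}\mathbf 1\{x\ge1\}$, the contribution of row $i$ to (10) equals
$$\mathbb E\Big[\frac{z_i+X_i}{\sqrt{X_i+1}}(e_i-b)^2-\sqrt{X_i}\,e_i^2\Big]\lesssim\mathbb E\Big[\frac{|z_i|(e_i^2+1)}{\sqrt{X_i+1}}+\sqrt{X_i}\,(|e_i|+1)\Big].$$
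We have $|z_i|e_i^2\le|z_i|^3+|e_i|^3$. Jensen's inequality gives $\mathbb E[|e_i|^l\mid\mathcal F]\le2^l\,\mathbb E[|z_i|^l\mid\mathcal F]$ for $l\ge1$, and $X_i$ is $\mathcal F$-measurable. The contribution is therefore
$$\lesssim\mathbb E\Big[\frac{|z_i|^3}{\sqrt{X_i+1}}+|z_i|+\sqrt{X_i}\,(|z_i|+1)\Big]\lesssim\mathbb ED_i ,$$
by Cauchy–Schwarz and the binomial moment bounds given $G$. This proves (10).

Let $w_1=w$ and $w_0=1-w$. Let $m_y=\mathbb E[z\mid\mathcal D,Y=y]$, with $m_y=0$ when $w_y=0$. The two cases of (10) give
$$[\partial_j(w_ym_{y,i})]\lesssim\sqrt\tau,\qquad[w_y\,\partial_jm_{y,i}]\le[\sqrt{w_y}\,\partial_jm_{y,i}]\lesssim\sqrt\tau .$$
The product rule $\partial_j(w_ym_y)=w_y\partial_jm_y+m_y^{-j}\partial_jw_y$ then gives $[m_{y,i}^{-j}\partial_jw]\lesssim\sqrt\tau$.

Since $\mu=w_0m_0+w_1m_1$, both $[\partial_j\mu_i]$ and $[\mu_i^{-j}\partial_jw]$ are $\lesssim\sqrt\tau$. Moreover $c=wm_1-w\mu$, so
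$$\partial_jc=\partial_j(wm_1)-w\,\partial_j\mu-\mu^{-j}\partial_jw,\qquad\mu\,\partial_jw=\mu^{-j}\partial_jw+\partial_j\mu\,\partial_jw .$$
As $|\partial_jw|\le1$, we conclude that $[\partial_jc_i]+[\mu_i\partial_jw]\lesssim\sqrt\tau$. Cauchy–Schwarz in (9), together with (7), now gives
$$\mathbb E\|c\|^2\lesssim\sqrt{\beta\tau}. \tag{11}$$

**Step 5: bounding $\Gamma$.** With $v=w(1-w)$, we have $\Gamma=v\|m_1-m_0\|^2$ and $c=v(m_1-m_0)$. Thus $\Gamma=0$ if $v=0$, and $\Gamma=\|c\|^2/v$ otherwise.

Put $W=(1+\kappa)\sum_iX_i$ and $\xi=\sum_i\xi_i$, so that $\|z\|^2=W+\xi$. By Jensen's inequality,
$$\Gamma\le2v(\|m_0\|^2+\|m_1\|^2)\le2\,\mathbb E\big[|Y-w|\,\|z\|^2\mid\mathcal D\big]\le4vW+2\,\mathbb E[|\xi|\mid\mathcal D].$$
The minimum of $\|c\|^2/v$ and $4vW$ is at most their geometric mean. Hence $\Gamma\le2\|c\|\sqrt W+2\,\mathbb E[|\xi|\mid\mathcal D]$. By (6) and (11),
$$\mathbb E\Gamma\lesssim\beta^{1/4}\tau^{3/4}=L^{1/8}\tau^{7/8}\le\varepsilon\tau+\varepsilon^{-7}L\qquad\text{for every }\varepsilon>0 .$$

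**Step 6: adapting to the graph.** Let $t=\max(1,\|A_{R,T}\|_F^2)$ and choose $\varepsilon=(s/t)^{1/8}\le1$. This is a function of $(R,T,G[R\cup T])$. Removing the conditioning gives
$$\mathbb E\Gamma\lesssim\mathbb E\big[\varepsilon|E|+\varepsilon^{-7}\|B\|^2\big].$$
We bound this expectation for each fixed $G$. It is zero if $G$ has no edges. Otherwise $1\le s\le\lambda^2$ and $t\le|E|$.

The number of edges between $R$ and $T$ has mean $2(p/3)^2|E|$. Its variance is at most $\sum_id_i^2\le2\lambda^2|E|$, because $d_i\le\lambda^2$. By Chebyshev's inequality, $t\ge(p/3)^2|E|$ except with probability $\lesssim\lambda^2/|E|$. Hence $\mathbb E\varepsilon\lesssim(\lambda^2/|E|)^{1/8}$, and the first term is $\lesssim\rho(G)$.

For the second term, fix $R$. Then $T$ is a Bernoulli sample of $V\setminus R$ with rate $p''=p/(3-p)$. For $\sigma\ge1$, consider the matrix whose columns are the $b_j$ with $\|b_j\|^2\le\sigma$. Let $L_\sigma$ be its squared norm and $u$ a top left singular vector.

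The sum of $\langle b_j,u\rangle^2$ over those columns that lie in $T$ is at most $s$. It has mean $p''L_\sigma$ and variance at most $p''\sigma L_\sigma$. It follows that $L_\sigma\,\mathbb P(s\le\sigma)\lesssim\sigma$: use Chebyshev's inequality if $p''L_\sigma\ge2\sigma$, and the bound is immediate otherwise.

On the event $\sigma/2<s\le\sigma$ we have $\|B\|^2\le L_\sigma$. Summing over $\sigma=1,2,4,\ldots$ below $2\lambda^2$ gives
$$\mathbb E\big[\varepsilon^{-7}\|B\|^2\big]\lesssim|E|^{7/8}\sum_\sigma\sigma^{1/8}\lesssim\rho(G).$$
This proves (4), and hence the theorem. ∎

## A.3 Proof of Theorem 3.2

The argument is a discrete relative of the van Trees inequality.

For a diagonal sign matrix $D$, the matrix $(A-DAD)/2$ is the adjacency matrix of a cut of $G$. Its average over uniform signs is $A/2$. Since $\sqrt{\Lambda_k}$ is a unitarily invariant norm, every cut has $\Lambda_k\le\Lambda_k(G)$, and some cut $(L,L^c)$ has $\Lambda_k\ge\Lambda_k(G)/4$. For this cut, $B=A_{L,L^c}$ satisfies $\Lambda:=\Lambda_k(B)\ge\Lambda_k(G)/8$.

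Let $v_1,\dots,v_k$ be top right singular vectors of $B$, with singular values $\sigma_l$. If there are fewer than $k$, use all of them. Draw $\theta$ uniformly from $\{\pm1\}^k$. Given $\theta$, draw independent Bernoulli variables $u_j$, $j\in L^c$, with means
$$\pi_j(\theta)=\tfrac12+\tfrac18\sin\Big(\sum_l\theta_lv_{lj}\Big).$$
Let $G'$ consist of the edges of $G$ between $L$ and $\{j:u_j=1\}$. Its adjacency matrix is obtained from that of the cut by zeroing rows and columns, so $\Lambda_k(G')\le\Lambda_k(G)$.

For each $\theta$, let $\delta_\theta$ be the posterior mean of the degrees given $\theta$ and the sample. On $L\cap S$ it equals $d^*+\varphi$, where
$$\varphi_i=\mathbf 1\{i\in S\}\sum_{j\in L^c\setminus S}B_{ij}\pi_j(\theta),\qquad i\in L.$$
Given an estimator $\hat d$, put $\hat\varphi=\hat d-d^*$ on $L\cap S$ and $\hat\varphi=0$ on $L\setminus S$. This is a function of $(S,u_S)$, where $u_S=(u_j)_{j\in S\cap L^c}$. By orthogonality,
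$$\mathbb E\big[\mathcal R(\hat d,G')-\mathcal R(\delta_\theta,G')\big]\ge\mathbb E\|\hat\varphi-\varphi\|^2. \tag{12}$$

Fix $l$, $S$ and the other coordinates of $\theta$. Let $P_\pm$ be the laws of $u_S$ for $\theta_l=\pm1$. The two values of $\pi_j$ lie in $[3/8,5/8]$ and differ by at most $|v_{lj}|/4$. So the Kullback–Leibler divergence is at most $4/15$, and Pinsker's inequality bounds the total variation distance by $1/2$.

Let $P_0$ be $\min(P_+,P_-)$ normalized to a probability, and put $s_l=\theta_lP_0(u_S)/P_{\theta_l}(u_S)$. Then $|s_l|\le2$, $\mathbb E[s_l\mid S,\theta]=\theta_l$ and $\mathbb E[s_l\hat\varphi]=0$. Therefore
$$\mathbb E\big[s_l\langle\varphi-\hat\varphi,Bv_l\rangle\big]=\chi\,\mathbb E\big[\theta_l\langle B\pi(\theta),Bv_l\rangle\big]=\frac{\chi\sigma_l^2}8\sum_jv_{lj}\sin(v_{lj})\prod_{l'\ne l}\cos(v_{l'j}).$$
Since $\sum_{l'}v_{l'j}^2\le1$, the product is at least $1/2$. Also $x\sin x\ge x^2\sin1$ for $|x|\le1$. The last display is thus at least $\chi\sigma_l^2/20$.

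The vectors $Bv_l$ are orthogonal, so $\|\sum_ls_lBv_l\|^2\le4\Lambda$. Summing over $l$ and applying Cauchy–Schwarz gives $\mathbb E\|\hat\varphi-\varphi\|^2\ge\chi^2\Lambda/1600$. By (12), some realization of $G'$ satisfies the theorem. ∎

## A.4 Proof of Theorem 3.4

We use two standard facts.

- *Comparison* ([12, Theorem 4]; see [9] for the vector form). The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement.
- *Contraction* [16]. For independent uniform signs $\epsilon_l$ and a 1-Lipschitz function $\Phi$,
$$\mathbb E\sup_v\Big\{c(v)+\sum_l\epsilon_l\Phi(f_l(v))\Big\}\le\mathbb E\sup_v\Big\{c(v)+\sum_l\epsilon_lf_l(v)\Big\}.$$

The loss of $d^*$ is at most $\sum_id_i^2\le N\lambda^2$, and is zero when $n=N$. By (2), the cases in which we report $d^*$ contribute $\lesssim\lambda^2$. Assume from now on that $\alpha N\ge8$, so that $\alpha/8\le a\le1/4$.

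Extend the random order to all of $V$, independently of $n$, and run the recursion for $4n_0\le t<N$. Given $S$, the set $R$ is a uniform subset of size $n_0$. So the contribution of $n=t$ to the risk, for $\hat d^{\rm seq}$ and for each $\delta_m$, is $\omega_t=t\,\mathbb P(n=t)/n_0$ times the expected loss on $R$ at time $t$. Note that $\sum_t\omega_t\le1/a$.

**Step 1: the threshold.** Fix $R$. Let $B=A_{R,V\setminus R}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $k$ count those with $\sigma_l^2>\gamma$.

Take $l\ge r$ with $\sigma_l>0$. Let $q_j\in[0,1]$ be the sum of the squared $j$th coordinates of the top $l$ right singular vectors, so that $\sum_jq_j=l$. Then
$$\frac{\Lambda_r(A_{R,T_1})}r\ge\frac{\Lambda_l(A_{R,T_1})}l\ge\frac{\sigma_l^2}l\sum_{j\in T_1}q_j .$$
Thus $k\ge l$ forces $\sum_{j\in T_1}q_j<al/2$, although this sum has mean at least $al$. Comparison and Chernoff's bound give $\mathbb P(k\ge l)\le e^{-al/8}$, so $\mathbb Ek\lesssim r$. Since $\Lambda_k(B)\le(1+k/r)\Lambda_r(G)$, we obtain
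$$\mathbb E\Lambda_k(B)\lesssim\Lambda_r(G),\qquad r\gamma\lesssim1+\Lambda_r(G). \tag{13}$$

**Step 2: the leading directions.** By interlacing, $P$ has rank at most $k$. The error $\tilde y-y_n$ does not depend on $n$: it is the error of estimating a total from the simple random sample $T_3$. Hence
$$\mathbb E\big[\|P(\tilde y-y_n)\|^2\mid R,T_1,T_2\big]\le\frac1a\sum_{j\notin R}\|Pb_j\|^2\le\frac{\Lambda_k(B)}a. \tag{14}$$

**Step 3: the remaining directions.** Let $\Phi(x)=x^2/2$ for $|x|\le1$ and $\Phi(x)=|x|-1/2$ otherwise. This function is convex and 1-Lipschitz, with $|x|-1/2\le\Phi(x)\le x^2/2$ and $\Phi(x+y)\le2\Phi(x)+2\Phi(y)$. Also
$$\psi(x)\ge x-\Phi(x),\qquad e^{\psi(x)}\le1+x+3\Phi(x). \tag{15}$$

Fix $R,T_1$, and put $J=V\setminus(R\cup T_1)$. Write $\Phi_U(v)=\sum_{j\in U}\Phi(\langle b_j,v\rangle)$. Let $\Pi$ project onto the top $k$ left singular vectors of $B$. Define the offset supremum (compare [15])
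$$Z=2\sup_{v=\Pi v}\Big\{\Phi_J(v)-\frac{|J|}{n_0}\Phi_{T_2}(v)-\gamma\|v\|^2\Big\}\ge0 .$$
Let $j_1,\dots,j_{n_0}$ be independent and uniform in $J$. Comparison, symmetrization and contraction give
$$\mathbb E[Z\mid R,T_1]\le4\,\mathbb E\sup_{v=\Pi v}\Big\{\frac{|J|}{n_0}\sum_l\epsilon_l\langle b_{j_l},v\rangle-\frac\gamma2\|v\|^2\Big\}\le\frac{2\Lambda_k(B)}{a\gamma}. \tag{16}$$

Suppose that $v=Qv$. Then $\Phi_{T_2}(v)$ and $\Phi_J(v-\Pi v)$ are each at most $\gamma\|v\|^2/2$, so $\Phi_{T_2}(\Pi v)\le2\gamma\|v\|^2$. With $K=5/a$, it follows that
$$\Phi_J(v)\le2\Phi_J(\Pi v)+\gamma\|v\|^2\le K\gamma\|v\|^2+Z. \tag{17}$$
In this notation $\varrho^2=2KN\gamma$ and $\theta=1/(156KN\gamma)$.

Since $\langle y_t,v\rangle\le\Phi_J(v)+N/2$, taking $v=Qy_t/(2K\gamma)$ in (17) gives $\|Qy_t\|^2\le\varrho^2+4K\gamma Z$. Projecting a vector onto a closed convex set increases its squared distance from a point $y$ by at most the squared distance from $y$ to that set. Consequently
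$$\|g_{m,t}-Qy_t\|^2\le\sum_{i\in R}\big(\delta_{m,i}(G[S_t])-d_i\big)^2+4K\gamma Z. \tag{18}$$

**Step 4: the weights.** Condition on the first $4n_0$ vertices. Let $\mathbb E_t$ denote expectation given $v_1,\dots,v_t$, so that $\mathbb E_tx_t=y_t$, and abbreviate $u=u_{m,t}$.

By convexity, $\Phi(cx)\le c\,\Phi(x)$ for $0\le c\le1$. Also $\theta_t\le\theta$ and $|2\langle\hat g_t,u\rangle+\|u\|^2/2|\le3\varrho\|u\|$. Hence, by (17),
$$\mathbb E_t\Phi(\theta_t\ell_{m,t})\le\frac{2\theta_t}{\theta N}\Phi_J(2\theta Nu)+9\theta_t^2\varrho^2\|u\|^2\le\theta_t\Big(\frac{\|u\|^2}6+Z'\Big),$$
where $Z'=312K\gamma Z$.

Let $W_t=M^{-1}\sum_m\exp\sum_{4n_0\le t'<t}\psi(\theta_{t'}\ell_{m,t'})$. Since $\sum_mw_{m,t}u_{m,t}=0$, the second inequality in (15) gives
$$\mathbb E_t\log(W_{t+1}/W_t)\le3\theta_tZ'.$$
Put $e_{m,t}=\|\hat g_t-Qy_t\|^2-\|g_{m,t}-Qy_t\|^2=2\langle y_t-\hat g_t,u\rangle-\|u\|^2$. The first inequality in (15) gives
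$$\mathbb E_t\psi(\theta_t\ell_{m,t})\ge\theta_t(e_{m,t}-Z').$$
Finally, $W_{4n_0}=1$ and $\log W_N\ge\sum_t\psi(\theta_t\ell_{m,t})-\log M$. Together these bounds yield
$$\sum_t\theta_t\,\mathbb Ee_{m,t}\le\log M+4Z'\sum_t\theta_t .$$
Since $\omega_t=\theta_th/(n_0\theta)$, we obtain $\sum_t\omega_t\,\mathbb Ee_{m,t}\lesssim r\gamma+\gamma Z$.

The loss of our estimator on $R$ is $\|P(\tilde y-y_n)\|^2+\|\hat g_n-Qy_n\|^2$. Combine the last bound with (14) and (18), and take expectations using (16) and (13). ∎

## A.5 Proof of Theorem 3.5

Put $q=1-p$, and let $b_d$ be the $\mathrm{Bin}(d,p)$ mass function. Direct calculation gives
$$b_d(x+1)-b_d(x)=b_{d+1}(x+1)\,\frac{p(d+1)-(x+1)}{pq(d+1)}. \tag{19}$$
Hence the sum of the absolute increments of $b_d$ is $\lesssim(d+1)^{-1/2}$. For $x\mapsto(d-x/p)b_d(x)$, the same sum is $\lesssim1$.

**Part (a).** Let $d$ be the degree of a uniform vertex, let $X\mid d\sim\mathrm{Bin}(d,p)$, and put $\zeta=d-X/p$. Define $f(x)=\mathbb P(X=x)$ and $\mu(x)=\mathbb E[\zeta\mathbf 1\{X=x\}]$. The identity $p(d-x)b_d(x)=q(x+1)b_d(x+1)$ gives
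$$\mu(x)=\frac qp\big((x+1)f(x+1)-xf(x)\big). \tag{20}$$
The rule $x/p+g(x)$ has risk $\mathcal R(\hat d^{\rm MME},G)+pN\Psi(g)$, where $\Psi(g)=\sum_x(g^2f-2g\mu)$. The estimator $\hat d^B$ corresponds to the minimizer $g^*=\mu/f$.

*Truncation.* Let $\mathcal C$ be the set of functions that vanish below $x_0$ and are bounded in absolute value by $c=\sqrt{\Delta/\eta}$. Since $\Psi(g)-\Psi(g^*)=\mathbb E(g(X)-g^*(X))^2$, Jensen's inequality gives
$$\min_{\mathcal C}\Psi-\Psi(g^*)\le\frac{\mathbb E\zeta^4}{c^2}+\mathbb E\big[\zeta^2\mathbf 1\{X<x_0\}\big]\lesssim\eta\Delta .$$
The second term is zero if $x_0=0$. Otherwise, degrees $d\le2x_0/p$ contribute $\lesssim x_0$ to it. For larger $d$ the event forces $\zeta>d/2$, so the contribution is at most $4\,\mathbb E[\zeta^4\mid d]/d^2\lesssim1\le x_0$.

*Binning.* Only degrees $d\ge x_0$ contribute to $f$ on the bins. By (19), replacing $f$ and $\mu$ by their bin averages changes them in $\ell_1$ by $\lesssim(w-1)/\sqrt{\eta\Delta}\le\eta^{5/2}$ and $\lesssim w-1\le\eta^3\sqrt\Delta$, respectively. This changes $\Psi$ by $\lesssim\eta\Delta$, uniformly on $\mathcal C$. The averaged criterion has a minimizer in the set $\mathcal C_0\subseteq\mathcal C$ of functions that are constant on bins. Therefore
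$$\min_{\mathcal C_0}\Psi-\Psi(g^*)\lesssim\eta\Delta. \tag{21}$$

*Sampling error.* Suppose that $h_i$ depends only on the inclusion indicators of $i$ and its neighbors. Then
$$\operatorname{Var}\sum_ih_i\le(\Delta+1)\sum_i\operatorname{Var}h_i ,$$
because each nonconstant product of centered indicators occurs in the expansions of at most $\Delta+1$ of the $h_i$.

Apply this to
$$\hat f(I)=\frac{n_I}{pN},\qquad\tilde\mu(I)=\frac1{pN}\sum_{i\in S:\,d_i^*\in I}\Big(d_i-\frac{d_i^*}p\Big),\qquad\hat F(I)=\frac{F_I}{pN}.$$
These are unbiased for the sums over $I$ of $f(x)$, $\mu(x)$ and $xf(x)$. There are $\lesssim\eta^{-3}\sqrt\Delta$ bins meeting $[0,\Delta]$, and $\eta^{-3}\Delta^{3/2}/N=\eta^9$. By Cauchy–Schwarz over the bins, the three expected $\ell_1$ errors are $\lesssim\eta^{9/2}$, $\eta^{9/2}\sqrt\Delta$ and $\eta^{9/2}\Delta$.

Put $\hat\mu(I)=\frac q{pw}(\hat F(I+w)-\hat F(I))$. By (20), its mean is $w^{-1}\sum_{l=0}^{w-1}\sum_{x\in I}\mu(x+l)$. Its expected $\ell_1$ error is therefore
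$$\lesssim(w-1)+\eta^{9/2}\Delta/w\lesssim\eta^{3/2}\sqrt\Delta .$$

It follows that both criteria
$$\hat\Psi(g)=\sum_I\big(g_I^2\hat f(I)-2g_I\hat\mu(I)\big),\qquad\tilde\Psi(g)=\sum_I\big(g_I^2\hat f(I)-2g_I\tilde\mu(I)\big)$$
have expected uniform distance $\lesssim\eta\Delta$ from $\Psi$ on $\mathcal C_0$. On occupied bins, the correction used by $\hat d^{EB}$ agrees with a minimizer $\hat g$ of $\hat\Psi$ over $\mathcal C_0$. The loss of $\hat d^{EB}$ equals the loss of $\hat d^{\rm MME}$ plus $pN\tilde\Psi(\hat g)$. Since $\mathbb E\tilde\Psi(\hat g)-\min_{\mathcal C_0}\Psi\lesssim\eta\Delta$, part (a) follows from (21).

**Part (b).** We choose a small constant $c\le1$, then a large constant $K\ge2$, and then $\Delta_p$ large, all depending only on $p$. Put
$$g=\lfloor c\sqrt\Delta\rfloor,\qquad r=\min\big\{\lfloor N/\Delta\rfloor,\ \lfloor\sqrt\Delta/(8K)\rfloor\big\}.$$
Take $r$ disjoint blocks of $\Delta$ vertices and independent fair bits $\theta_l$. In block $l$, place a clique on a uniform subset of size
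$$s_l=\lceil\Delta/4\rceil+l\lceil K\sqrt\Delta\rceil+\theta_lg\in[\Delta/4,\Delta/2].$$
All other vertices are isolated.

Distinct degrees in this graph differ by at least $K\sqrt\Delta/2$. Consider the rule that rounds $d_i^*/p$ to the nearest degree occurring in the graph. Its error is at most $2|d_i^*/p-d_i|$, and vanishes unless $|d_i^*/p-d_i|\ge K\sqrt\Delta/4$. The fourth moment bound gives $\mathcal R(\hat d^B,G)\lesssim r\Delta^2/K^2$.

Now take any estimator and a vertex $i$ in block $l$. For either value of $\theta_l$, the vertex is sampled and lies in the clique with probability at least $p/4$. Condition on this event, and reveal which sampled vertices lie in the clique. By symmetry, the data depend on $\theta_l$ only through two independent counts, with laws $\mathrm{Bin}(s_l-1,p)$ and $\mathrm{Bin}(\Delta-s_l,p)$.

Since $b_{d+1}(x)-b_d(x)=p\,(b_d(x-1)-b_d(x))$, identity (19) bounds the total variation distance between the two laws of the data by $O(g/\sqrt\Delta)$. This is at most $1/2$ for small $c$. The two possible values of $d_i$ differ by $g$, so the conditional squared error, averaged over the two cases, is at least $g^2/8$.

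The average risk of the estimator is thus at least $r\Delta pg^2/32\gtrsim r\Delta^2$, with a constant that does not depend on $K$. For large $K$, its average excess over $\hat d^B$ is $\gtrsim r\Delta^2\gtrsim\min\{N\Delta,\Delta^{5/2}\}$. ∎
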